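\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Xs}{X^\star}
\newcommand{\Bs}{B^\star}
\newcommand{\Ds}{D^\star}
\newcommand{\ths}{\theta^\star}
\newcommand{\Pp}{P_\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\|#1\|_{\omega}}

\begin{document}
\title{Multi-Task Reinforcement Learning with Low Rank Rewards: Efficient Exact Recovery from a Near-Minimal Number of Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-task representation learning reduces the data needed for each task by exploiting structure that the tasks share. We study $T$ linear Markov Decision Processes (MDPs) with common dynamics whose $d$-dimensional reward parameters form a matrix of rank $r$. Guo and Moothedath stated an approximate recovery guarantee for this model that needs more than $d$ episodes per task. Nagaraj et al.\ obtained exact recovery with an adaptive method that has no polynomial-time guarantee. We show that, with the data and feature conditions of Guo and Moothedath, a semidefinite program recovers the rewards exactly from $O((r+d\ell)\log(T+d))$ episodes per task, where $\ell\in[r/T,1]$ is the largest leverage score of a task. For sub-Gaussian features $O(r+d\ell+\log T)$ episodes suffice, and we prove a matching lower bound. Neither bound involves the condition number. When tasks may be selected adaptively, linear algebra recovers every rank-$r$ reward matrix from $O(r(T+d))$ episodes in total, which is also optimal. Reward estimation then contributes nothing to the regret of the learned policies. We also give a guarantee for noisy rewards.
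\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is often applied to many objectives in one environment. Vehicles on a road network, for example, obey the same dynamics but put different prices on time, fuel and risk. The dynamics can be learned once for all tasks. Rewards, however, are observed one task at a time, and this becomes the main cost when the tasks are numerous. A linear reward in dimension $d$ takes at least $d$ observations to learn in isolation, whereas $T$ such rewards spanning an $r$-dimensional space have only about $r(T+d)$ degrees of freedom.
{\em Can an efficient algorithm learn the rewards from that many episodes, using only the features that a policy can produce?}

Nagaraj et al.\ \cite{nagaraj} introduced this model and constructed an exploration policy whose features satisfy two moment conditions, with parameters $\zeta$ and $\xi$. Their estimator is exact and uses on the order of
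\begin{equation}\label{eq:nag}
\frac{r(T+d\log T)}{\zeta^2\xi^2}\log\frac{d}{\zeta\xi}
\end{equation}
adaptively allocated episodes for each step of the horizon. They left its computational aspects open. Guo and Moothedath \cite{guo} proposed a spectral estimator that draws $K$ episodes from every task. Their Theorem~2 asserts an error of $1.12\delta_0\sqrt d$ per task once $K$ is a large multiple of
\begin{equation}\label{eq:gm}
K_{\rm GM}=\frac{r(T+d)d^2}{\delta_0^2\,\sigma_{\min}^{\star2}\,\zeta^4},
\end{equation}
where $\sigma^\star_{\min}$ is the smallest nonzero singular value of the reward matrix. They deduce a regret of $O(NTH\sqrt d\,\delta_0)$ over $N$ rounds with horizon $H$. The quantity in Eq.~\eqref{eq:gm} is never below $r^2d/\delta_0^2$ (Remark~\ref{rem:compare}).

This paper makes the following contributions. Here $\ell$ is the largest leverage score of a task and $L=\log(T+d)$.
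\begin{itemize}
\item From the data used in \cite{guo}, nuclear norm minimization recovers the reward matrix with zero error once
\[
K\ge\frac{C}{\zeta^2\xi^2}\min\{(r+d\ell)L,\ r+d\ell+L^4\}.
\]
For sub-Gaussian features the minimum can be replaced by $r+d\ell+\log T$ (Theorem~\ref{thm:exact}). A penalized version handles noisy rewards (Theorem~\ref{thm:noise}).
\item With adaptive task selection, a polynomial-time method is exact after $O(r(T+d)/(\zeta^2\xi^2))$ episodes at any fixed confidence level, whatever the value of $\ell$ (Theorem~\ref{thm:adapt}). This removes both logarithms from Eq.~\eqref{eq:nag} and settles the computational question of \cite{nagaraj} for the estimation stage.
\item We prove lower bounds for both sampling schemes (Theorem~\ref{thm:lower}). The adaptive bound is optimal up to a constant. So is the non-adaptive bound when $r+d\ell\ge L^4$, or when the features are sub-Gaussian with constant parameters. Otherwise it is within a factor $O(L)$.
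\item We eliminate the term $O(NTH\sqrt d\,\delta_0)$ from the regret (Theorem~\ref{thm:regret}).
\end{itemize}

\noindent{\bf Organization:} Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} defines the model. The algorithms are in Section~\ref{sec:alg} and their analysis is in Section~\ref{sec:analysis}. Section~\ref{sec:num} works through a small example, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}
\noindent{\bf Multi-task reinforcement learning:}
The benefit of sharing data between MDPs has been quantified for finite families of models \cite{brunskill} and for shared linear representations \cite{hu}. When only the rewards differ, a single exploration phase supports planning for all of them \cite{wagenmaker,chenzhang}. We use such a planner as a black box and concentrate on learning the rewards.

\noindent{\bf Low-rank matrix recovery:}
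Our estimation problem is also known as low rank column-wise sensing. For Gaussian features, the guarantees for alternating methods are at least quadratic in $r$, depend on the condition number, and require more samples as the target error decreases \cite{nayer,vaswani,thek}. Convex programs based on tensor norms are linear in $r$ but polynomial in the inverse error \cite{srinivasa,lee}. The nuclear norm was analyzed for $K<d$ in \cite{boursier}, with a bound that does not give exact recovery. Recent sharp rates for noisy data assume either $K\ge d$ or Gaussian features \cite{ding,cai}. Exact recovery is known, with several logarithmic factors, for a related model with random signs \cite{ahmed}. To our knowledge, Theorem~\ref{thm:exact} is new even for Gaussian features.

Nuclear norm minimization is classical \cite{recht}, and our proof follows the outline of the small-ball method \cite{km,tropp15}. Krahmer and St\"oger \cite{krahmer} combined that method with a sum of Euclidean norms in blind deconvolution. Norms weighted by leverage scores appear in matrix completion \cite{chen15}, and Rademacher matrices like the one in Lemma~\ref{lem:rad} appear in \cite{pontil}. The step specific to this paper is to use one leverage-weighted sum of column norms to control both the descent cone and the measurements (Lemmas~\ref{lem:cone} and~\ref{lem:iso}). Our adaptive method adapts the test-and-extend scheme of Krishnamurthy and Singh \cite{ks} and Balcan, Blum and Vempala \cite{bbv} to features that the learner cannot choose.

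\noindent{\bf Low-rank reinforcement learning:}
The closest papers are \cite{nagaraj} and \cite{guo}. We keep their model, their four-stage architecture and their exploration policy, and replace the estimation stage. We do not rely on the theorems of \cite{guo}, which need an additional hypothesis on the feature covariance (Section~\ref{sec:num}).

\section{Problem Formulation}\label{sec:prob}
\subsection{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$. For a random variable $Y$, $\|Y\|_{\psi_2}$ is the least $\tau$ with $\bE e^{Y^2/\tau^2}\le2$. The columns of a matrix $Z$ are $z_t=Ze_t$, and $S^{d-1}$ is the unit sphere. For matrices with orthonormal columns, ${\rm SD}(B_1,B_2)=\|(I-B_1B_1^\top)B_2\|$. The letter $C$ denotes an absolute constant that may change between lines, while $C_0,C_1,C_2$ are fixed, sufficiently large absolute constants.

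\subsection{Multi-Task Reinforcement Learning}
There are $T$ episodic MDPs with the same finite state and action spaces, horizon $H$, initial distribution and transition kernels. At step $h$, task $t$ pays $R_{ht}(s,a)\in[0,1]$. In an episode, the learner runs a policy on one task and sees the trajectory and that task's rewards. As in \cite{guo,nagaraj}, rewards are deterministic unless stated otherwise. We write $J_t(\Pi)$ for the expected total reward of policy $\Pi$ in task $t$.

\subsection{Linear MDP}
The transition kernels are linear in a known feature map, which matters only in Stages~1 and~2 below. The rewards are
\[
R_{ht}(s,a)=\ip{\ths_{ht}}{\psi(s,a)},
\]
where $\psi(s,a)\in\bR^d$ is known, $\|\psi(s,a)\|\le1$ and $\|\ths_{ht}\|\le\sqrt d$. Let $\Xs_h=[\ths_{h1},\dots,\ths_{hT}]\in\bR^{d\times T}$. This is the transpose of the matrix $\Theta_h^\star$ of \cite{guo}.

\begin{assumption}\label{as:rank}
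Each $\Xs_h$ has rank $r$, where $1\le r\le\frac12\min(T,d)$.
\end{assumption}

Let $\Xs_h=\Bs_h\Sigma_h^\star\Ds_h$ be the reduced singular value decomposition, with $\Ds_h\in\bR^{r\times T}$, and let $v_{ht}=\Ds_he_t$. The largest leverage score is $\ell=\max_{h,t}\|v_{ht}\|^2$. Let $\sigma^\star_{\min}$ be the smallest nonzero singular value among the $\Xs_h$. Since $\sum_t\|v_{ht}\|^2=r$ and $\|\Sigma_h^\star v_{ht}\|=\|\ths_{ht}\|$,
\begin{equation}\label{eq:ell}
r/T\le\ell\le\min\{1,\ d/\sigma_{\min}^{\star2}\}.
\end{equation}
Thus $\ell$ is controlled by the parameter in Eq.~\eqref{eq:gm}, and using it adds no assumption.

\subsection{Learning Objective}
We want to recover every $\Xs_h$ and return a policy $\hat\Pi^\star(t)$ for each task. The regret of these policies over $N$ rounds is
\[
{\rm Reg}(N,T)=N\sum_{t=1}^T\Big(\max_\Pi J_t(\Pi)-J_t(\hat\Pi^\star(t))\Big).
\]
This is the regret of \cite{guo}, averaged over the initial states.

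\section{Exact Multi-Task Representation Learning (E-MTRL)}\label{sec:alg}
Algorithm~\ref{alg:main} has four stages, of which the first two are taken from \cite{nagaraj,guo}. Stage~1 runs reward-free RL and returns a planner $\check\Pi$ that maps a reward function to a policy. Stage~2 returns an exploration policy $\hat\Pi$. We condition on these outputs. Episodes run under $\hat\Pi$ are then independent, and the law of their features is the same in all tasks.

\begin{assumption}\label{as:feat}
There are $\zeta,\xi>0$ such that, at every step, the feature $\psi$ generated by $\hat\Pi$ satisfies, for all $x\in S^{d-1}$,
\[
\bE|\ip{\psi}{x}|\ge\frac{\zeta}{\sqrt d},\qquad \bE\ip{\psi}{x}^2\le\frac1{d\xi^2}.
\]
\end{assumption}

This is the property of Stage~2 on which \cite{guo} is based. It is Proposition~2 there, quoted from \cite{nagaraj}.

Stage~3 collects $K$ episodes per task. For a given step, let $\Psi_t\in\bR^{K\times d}$ have the observed features $\psi_{t1},\dots,\psi_{tK}$ as rows, and let $Y_t\in\bR^K$ hold the rewards. We solve
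\begin{equation}\label{eq:nn}
\min_{X\in\bR^{d\times T}}\|X\|_*\quad\text{subject to }\Psi_tx_t=Y_t,\ t\in[T].
\end{equation}
This semidefinite program has no tuning parameter and does not use $r$. For noisy rewards we instead solve
\begin{equation}\label{eq:pen}
\min_{X\in\bR^{d\times T}}\ \frac1{2K}\sum_{t=1}^T\|Y_t-\Psi_tx_t\|^2+\lambda\|X\|_*.
\end{equation}
Stage~4 passes the estimated rewards to the planner.

\begin{algorithm}[t]
\caption{E-MTRL}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{\textsc{Stages 1 and 2: Exploration}}
\State Compute $\check\Pi$ and $\hat\Pi$ as in \cite{nagaraj,guo}
\Statex \textbf{\textsc{Stage 3: Reward recovery}}
\State Run $\hat\Pi$ for $K$ episodes on each task
\For{$h\in[H]$}
\State Let $[\hat\theta_{h1},\dots,\hat\theta_{hT}]$ solve Eq.~\eqref{eq:nn}, or Eq.~\eqref{eq:pen} if the rewards are noisy
\EndFor
\Statex \textbf{\textsc{Stage 4: Planning}}
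\State Let $\hat R_{ht}$ be $\ip{\hat\theta_{ht}}{\psi}$ clipped to $[0,1]$
\State \textbf{Output:} $\hat\Pi^\star(t)=\check\Pi(\hat R_{1t},\dots,\hat R_{Ht})$ for $t\in[T]$
\end{algorithmic}
\end{algorithm}

If the learner may choose the task of each episode, as in \cite{nagaraj}, Stage~3 can be replaced by one run of Algorithm~\ref{alg:adapt} for each step. We say that a set of features \emph{determines} a subspace $U$ if no nonzero vector of $U$ is orthogonal to all of them.

\begin{algorithm}[t]
\caption{Adaptive Stage 3 for one step}\label{alg:adapt}
\begin{algorithmic}[1]
\State \textbf{Input:} test length $n_0$. Set $U=\{0\}$
\For{$t\in[T]$}
\State Run $\hat\Pi$ for $n_0$ episodes on task $t$
\If{no vector of $U$ fits these observations}
\State Sample task $t$ until the new features determine $\bR^d$\label{ln:full}
\State Solve for $\ths_t$ and set $U\gets U+{\rm span}(\ths_t)$
\EndIf
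\EndFor
\For{$t\in[T]$}
\State Sample task $t$ until the new features determine $U$\label{ln:short}
\State Output the least squares fit $\hat\theta_t\in U$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of E-MTRL}\label{sec:analysis}
\subsection{Preliminaries}
We use four known results. Throughout, $\varepsilon_i$ and $\varepsilon_{tk}$ are independent uniform signs, independent of everything else. Recall that $L=\log(T+d)>1$.

\begin{prop}\label{prop:sym}
(Symmetrization and contraction \cite{lt}.) Let $b_1,\dots,b_n$ be independent bounded random vectors and let $(u_1,\dots,u_n)$ range over a bounded set. Then
\[
\bE\sup_u\sum_i\big(\bE|\ip{b_i}{u_i}|-|\ip{b_i}{u_i}|\big)\le2\,\bE\sup_u\sum_i\varepsilon_i\ip{b_i}{u_i}.
\]
\end{prop}

\begin{prop}\label{prop:bous}
(Bousquet's inequality \cite{bousquet}.) Let $W_1,\dots,W_K$ be i.i.d. Let $f$ range over a countable class with $\bE f(W_1)=0$, $\bE f(W_1)^2\le1$ and $f\le M$, and let $S=\sup_f\frac1K\sum_kf(W_k)$. For $u>0$, with probability at least $1-e^{-u}$,
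\[
S\le2\,\bE S+\sqrt{2u/K}+2Mu/K.
\]
\end{prop}
Our classes are indexed continuously by compact sets, so countability is no restriction.

\begin{prop}\label{prop:mat}
Let $G$ be a sum of independent centered $d\times T$ matrices, each of norm at most $R_G$. Put $\sigma_G^2=\max\{\|\bE GG^\top\|,\|\bE G^\top G\|\}$ and $v_G^2=\sup_{\|A\|_{\rm F}=1}\bE\ip GA^2$. Then
\begin{align}
\bE\|G\|&\le C(\sigma_G\sqrt L+R_GL),\label{eq:bern}\\
\bE\|G\|&\le C(\sigma_G+v_GL^{3/2}+R_GL^2).\label{eq:bvh}
\end{align}
\end{prop}
Eq.~\eqref{eq:bern} is the matrix Bernstein inequality \cite{tropp}. For Eq.~\eqref{eq:bvh}, the inequality of Brailovskaya and van Handel \cite[Sec.~2.3]{bvh}, applied to the symmetric dilation of $G$, bounds $\bE\|G\|$ by
\[
2\sigma_G+C\big(v_G^{1/2}\sigma_G^{1/2}L^{3/4}+R_G^{1/3}\sigma_G^{2/3}L^{2/3}+R_GL\big).
\]
Young's inequality gives the stated form.

A random variable $\eta$ is called $\sigma$-sub-Gaussian if $\bE e^{u\eta}\le e^{u^2\sigma^2/2}$ for all real $u$.

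\begin{prop}\label{prop:tail}
(\cite[Ch.~5]{tropp}, \cite[Ch.~6]{wainwright}.) Each of the following holds with probability at least $1-(T+d)^{-10}$.
\begin{enumerate}
\item A sum $S$ of independent positive semidefinite $d\times d$ matrices of norm at most $1$ satisfies $\|S\|\le2\|\bE S\|+11L$.
\item For fixed $A_i\in\bR^{d\times T}$ and independent $\sigma$-sub-Gaussian $\eta_i$, the quantity $\|\sum_i\eta_iA_i\|^2$ is at most
\[
C\sigma^2L\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}.
\]
\end{enumerate}
\end{prop}

\subsection{Guarantees on Recovery of the Reward Matrices}
We fix a step $h$ and omit it from the notation. Put
\[
\alpha=\zeta\xi,\qquad m=r+d\ell,\qquad \tilde\psi=\xi\sqrt d\,\psi .
\]
Assumption~\ref{as:feat} says that $\bE|\ip{\tilde\psi}x|\ge\alpha$ and $\bE\ip{\tilde\psi}x^2\le1$ on $S^{d-1}$. In particular, $\alpha\le1$. Let $\beta$ be the supremum of $\|\ip{\tilde\psi}x\|_{\psi_2}$ over unit vectors and steps. Our sample size is
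\begin{equation}\label{eq:K0}
K_0=\frac{C_0}{\alpha^2}\min\big\{mL,\ m+L^4,\ (1+\beta^2)(m+\log T)\big\}.
\end{equation}
Only the third term involves $\beta$. Each term is at least $L$, because $L\le\log T+d/T\le\log T+d\ell$. Hence $\alpha^2K_0\ge C_0L$.

Let $P=\Bs B^{\star\top}$ and $\Pp=I-P$. We measure errors in the norm
\[
\wn Z=\sum_{t=1}^T\omega_t\|z_t\|,\qquad\omega_t=\max\big\{\|v_t\|,\sqrt{r/T}\big\}.
\]
The weights are used only in the analysis. They satisfy
\begin{equation}\label{eq:w}
r/T\le\omega_t^2\le\ell,\qquad\textstyle\sum_t\omega_t^2\le2r.
\end{equation}
The first lemma is deterministic.

\begin{lemma}\label{lem:cone}
For every $Z\in\bR^{d\times T}$,
\[
\|\Xs+Z\|_*\ge\|\Xs\|_*+\|\Pp Z\|_*-2\wn Z.
\]
\end{lemma}
\begin{proof}
Let $Z_1=\Pp Z(I-D^{\star\top}\Ds)$ have reduced singular value decomposition $U_1\Lambda V_1^\top$. Since $B^{\star\top}U_1=0$ and $\Ds V_1=0$, the matrix $F=\Bs\Ds+U_1V_1^\top$ has operator norm $1$. Therefore
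\begin{align*}
\|\Xs+Z\|_*&\ge\ip F{\Xs+Z}\\
&=\|\Xs\|_*+\textstyle\sum_t\ip{\Bs v_t}{z_t}+\|Z_1\|_*\\
&\ge\|\Xs\|_*-\wn Z+\|Z_1\|_*.
\end{align*}
Moreover,
\[
\|\Pp Z-Z_1\|_*\le\|ZD^{\star\top}\|_*=\Big\|\sum_tz_tv_t^\top\Big\|_*\le\wn Z.
\]
The triangle inequality finishes the proof.
\end{proof}

Every direction that does not increase the nuclear norm therefore lies in the cone
\[
\mathcal C=\{Z:\ \|\Pp Z\|_*\le6\wn Z\}.
\]
The slack in the constant is used in Theorems~\ref{thm:exact} and~\ref{thm:noise}. We will bound the measurements from below on $\mathcal C$. Discarding samples only weakens such a bound, so the analysis may use the truncated features
\[
b=\tilde\psi\cdot\mathbf 1\big\{\|\tilde\psi\|\le4\sqrt d/\alpha,\ \|P\tilde\psi\|\le4\sqrt r/\alpha\big\}.
\]
We have $\bE\|\tilde\psi\|^2\le d$ and $\bE\|P\tilde\psi\|^2\le r$. By Markov's inequality, the indicator vanishes with probability at most $\alpha^2/8$. The Cauchy--Schwarz inequality then gives $\bE|\ip{\tilde\psi-b}x|\le\alpha\|x\|/\sqrt8$. Hence
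\begin{equation}\label{eq:b}
\bE|\ip bx|\ge\tfrac\alpha2\|x\|\ \text{ for all }x,\qquad\bE bb^\top\preceq I.
\end{equation}
Let $b_{tk}$ be the truncated feature obtained from $\psi_{tk}$.

\begin{lemma}\label{lem:rad}
Let $g_t=\frac1K\sum_k\varepsilon_{tk}b_{tk}$ and $G=[\omega_1g_1,\dots,\omega_Tg_T]$. If $K\ge K_0$, then
\[
\Gamma:=\bE\max_t\|Pg_t\|+6\,\bE\|G\|\le\alpha/32.
\]
\end{lemma}
\begin{proof}
Write $n=\alpha^2K$. By Eq.~\eqref{eq:b}, $\bE\|Pg_t\|\le\sqrt{r/K}$. Apply Proposition~\ref{prop:bous} to the functions $\varepsilon\ip{Pb}x$, $x\in S^{d-1}$, with $M=4\sqrt r/\alpha$. With probability at least $1-e^{-u}$,
\[
\|Pg_t\|\le2\sqrt{r/K}+\sqrt{2u/K}+8\sqrt r\,u/(\alpha K).
\]
A union bound over $t$ and integration of the tail give
\begin{equation}\label{eq:Pg}
\bE\max_t\|Pg_t\|\le C\alpha\Big(\sqrt{\frac{r+L}n}+\frac{\sqrt r\,L}n\Big).
\end{equation}

Next, $G$ is the sum of the independent centered matrices $K^{-1}\omega_t\varepsilon_{tk}b_{tk}e_t^\top$. By Eqs.~\eqref{eq:w} and~\eqref{eq:b},
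\begin{align*}
\bE GG^\top&=K^{-1}\textstyle\sum_t\omega_t^2\,\bE bb^\top\preceq(2r/K)I,\\
\bE G^\top G&=K^{-1}\bE\|b\|^2\,{\rm diag}(\omega_t^2)\preceq(d\ell/K)I,\\
\bE\ip GA^2&=K^{-1}\textstyle\sum_t\omega_t^2\,\bE\ip b{Ae_t}^2\le\|A\|_{\rm F}^2/K.
\end{align*}
Thus $\sigma_G\le\alpha\sqrt{2m/n}$ and $v_G\le\alpha/\sqrt n$, and the truncation allows $R_G=4\alpha\sqrt m/n$. Combining Eq.~\eqref{eq:Pg} with Eqs.~\eqref{eq:bern} and~\eqref{eq:bvh}, respectively, we obtain
\begin{align*}
\Gamma&\le C\alpha\big(\sqrt{mL/n}+\sqrt m\,L/n\big),\\
\Gamma&\le C\alpha\big(\sqrt{(m+L^3)/n}+\sqrt m\,L^2/n\big).
\end{align*}
The first bound proves the claim when $n\ge C_0mL$. Since $2\sqrt m\,L^2\le m+L^4$, the second proves it when $n\ge C_0(m+L^4)$.

It remains to treat the third term of Eq.~\eqref{eq:K0}. For unit $x$, $\ip{g_t}x$ is an average of $K$ independent centered variables of $\psi_2$ norm at most $\beta$. Hence $\bE\exp(\ip{g_t}x^2/\tau^2)\le2$ for $\tau=C\beta/\sqrt K$ \cite[Prop.~2.6.1]{vershynin}. The $g_t$ are independent and $\omega_t^2/\ell\le1$, so Jensen's inequality gives
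\[
\bE\exp\Big(\frac{\|G^\top x\|^2}{\ell\tau^2}\Big)\le\prod_t2^{\omega_t^2/\ell}\le2^{2r/\ell}.
\]
The unit sphere of a $j$-dimensional space has a $\frac12$-net with at most $5^j$ points, and computing a norm on this net loses at most a factor $2$. Using $\bE\max_iY_i\le\log\sum_i\bE e^{Y_i}$, we get
\begin{align*}
\bE\|G\|^2&\le4\ell\tau^2\log(5^d\,2^{2r/\ell})\le C\tau^2m,\\
\bE\max_t\|Pg_t\|^2&\le4\tau^2\log(2\cdot5^rT).
\end{align*}
Therefore $\Gamma\le C\alpha\beta\sqrt{(m+\log T)/n}$, which covers the last case.
\end{proof}

The next lemma shows that the data detect every direction in the cone.

\begin{lemma}\label{lem:iso}
If $K\ge K_0$, then with probability at least $1-\exp(-\alpha^2K/512)$, every $Z\in\mathcal C$ satisfies
\[
\frac1K\sum_{t,k}\omega_t|\ip{\psi_{tk}}{z_t}|\ge\frac\zeta{4\sqrt d}\wn Z.
\]
\end{lemma}
\begin{proof}
By homogeneity, we may restrict to $Z\in\mathcal C$ with $\wn Z=1$. The blocks $W_k=(b_{1k},\dots,b_{Tk})$ are i.i.d. Define
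\[
f_Z(W_k)=\sum_t\omega_t\big(\bE|\ip b{z_t}|-|\ip{b_{tk}}{z_t}|\big)
\]
and $S=\sup_Z\frac1K\sum_kf_Z(W_k)$. For every such $Z$,
\begin{align*}
\sum_t\omega_t\ip{g_t}{z_t}&=\sum_t\omega_t\ip{Pg_t}{z_t}+\ip G{\Pp Z}\\
&\le\max_t\|Pg_t\|+6\|G\|.
\end{align*}
Proposition~\ref{prop:sym} and Lemma~\ref{lem:rad} give $\bE S\le2\Gamma\le\alpha/16$.

By Eq.~\eqref{eq:b}, $f_Z\le\wn Z=1$. By independence across tasks, $\bE f_Z^2\le\sum_t\omega_t^2\|z_t\|^2\le1$. Proposition~\ref{prop:bous} with $M=1$ and $u=\alpha^2K/512$ shows that, with the stated probability,
\[
S\le\frac\alpha8+\frac\alpha{16}+\frac{\alpha^2}{256}\le\frac\alpha4.
\]
On this event, Eq.~\eqref{eq:b} gives
\[
\frac1K\sum_{t,k}\omega_t|\ip{b_{tk}}{z_t}|\ge\frac\alpha2-S\ge\frac\alpha4.
\]
Finally, $|\ip{b_{tk}}{z_t}|\le\xi\sqrt d\,|\ip{\psi_{tk}}{z_t}|$ and $\alpha=\zeta\xi$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:exact}
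Let Assumptions~\ref{as:rank} and~\ref{as:feat} hold and let $K\ge K_0$. With probability at least
\[
1-\exp(-\zeta^2\xi^2K/512)\ge1-(T+d)^{-10},
\]
$\Xs$ is the unique solution of Eq.~\eqref{eq:nn}. On the same event, for every $\gamma\ge0$, every feasible $X$ with $\|X\|_*\le\|\Xs\|_*+\gamma$ satisfies
\[
\sum_t\|x_t-\ths_t\|\le\frac\gamma4\sqrt{T/r}.
\]
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:iso}, and suppose that $Z=X-\Xs$ is nonzero. Feasibility gives $\Psi_tz_t=0$ for all $t$, so $Z\notin\mathcal C$. By Lemma~\ref{lem:cone} and Eq.~\eqref{eq:w},
\[
\gamma\ge\|\Pp Z\|_*-2\wn Z\ge4\wn Z\ge4\sqrt{r/T}\sum_t\|z_t\|.
\]
Taking $\gamma=0$ proves uniqueness. The second probability bound follows from $\alpha^2K\ge C_0L$.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:exact} replaces both the subspace error $\delta_0$ and the parameter error $1.12\delta_0\sqrt d$ of \cite{guo} by zero. Its second part shows that higher numerical accuracy needs only a more accurate solution of the program, and no further episodes. By Eq.~\eqref{eq:ell}, $m\le(T+d)\ell\le(T+d)d/\sigma_{\min}^{\star2}$, so
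\[
K_0\le C_0\,\frac{\delta_0^2\,\zeta^2L}{r\,d\,\xi^2}\,K_{\rm GM}.
\]
For constant $\zeta$ and $\xi$, the saving is at least of order $rd/(\delta_0^2L)$. Also, $r\sigma_{\min}^{\star2}\le Td$ and $\zeta^2\le\bE\|\psi\|^2\le1$, so $K_{\rm GM}\ge r^2d/\delta_0^2$ on every instance.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:exact} does not use the bounds on $\|\psi\|$ or on the rewards. It therefore covers Gaussian column-wise sensing. If $\ell\le\mu r/T$, exact recovery takes $O(\mu rd+rT+T\log T)$ measurements in total, for any condition number.
\end{remark}

The same lemmas apply when $Y_t=\Psi_t\ths_t+\eta_t$. We assume that, given all the features, the entries $\eta_{tk}$ are independent and $\sigma$-sub-Gaussian, with $\sigma>0$. Set
\begin{align*}
\lambda&=C_1\sigma\sqrt{\frac{(d+T/\xi^2)L}{dK}},\\
\delta_K&=\frac{C_2\,\sigma}{\zeta^2}\sqrt{\frac{r(d+T/\xi^2)L}{TK}}.
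\end{align*}

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{as:rank} and~\ref{as:feat} hold and let $K\ge K_0$. With probability at least $1-4(T+d)^{-10}$, every solution $[\hat\theta_1,\dots,\hat\theta_T]$ of Eq.~\eqref{eq:pen} satisfies
\[
\frac1T\sum_t\|\hat\theta_t-\ths_t\|\le\sqrt d\,\delta_K.
\]
\end{theorem}
\begin{proof}
Let $z_t=\hat\theta_t-\ths_t$ and $\rho^2=\frac1K\sum_t\|\Psi_tz_t\|^2$. Comparing the objective with its value at $\Xs$ and using Lemma~\ref{lem:cone},
\begin{equation}\label{eq:basic}
\frac{\rho^2}2+\lambda\|\Pp Z\|_*\le\frac1K\sum_t\ip{\eta_t}{\Psi_tz_t}+2\lambda\wn Z.
\end{equation}
Let $Q_t$ be the orthogonal projector onto the range of $\Psi_t\Bs$, and put
\[
\nu^2=\frac1K\sum_t\|Q_t\eta_t\|^2,\quad\Xi=\frac1K\sum_t\Psi_t^\top(I-Q_t)\eta_te_t^\top.
\]
Since $(I-Q_t)\Psi_tP=0$, the noise term in Eq.~\eqref{eq:basic} is at most $\nu\rho+\|\Xi\|\,\|\Pp Z\|_*$.

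We bound $\Xi$ and $\nu$ conditionally on the features. Write $\Xi=\sum_{t,k}\eta_{tk}A_{tk}$ with $A_{tk}=K^{-1}\Psi_t^\top(I-Q_t)e_ke_t^\top$. Using $\|\psi_{tk}\|\le1$,
\[
\sum_{t,k}A_{tk}^\top A_{tk}\preceq\frac IK,\qquad\sum_{t,k}A_{tk}A_{tk}^\top\preceq\frac1{K^2}\sum_{t,k}\psi_{tk}\psi_{tk}^\top.
\]
The two parts of Proposition~\ref{prop:tail}, together with $K\ge L$, give
\[
\|\Xi\|^2\le\frac{C\sigma^2L}K\Big(1+\frac T{d\xi^2}\Big)\le\frac{\lambda^2}4
\]
outside an event of probability $2(T+d)^{-10}$. Next, $K\nu^2$ is a sum of at most $rT$ squares of $\sigma$-sub-Gaussian variables. By a union bound, outside an event of probability $(T+d)^{-10}$,
\[
\nu^2\le C\sigma^2rTL/K\le rd\xi^2\lambda^2\le rd\lambda^2/\zeta^2.
\]
Assume these two bounds and the event of Lemma~\ref{lem:iso}. Since $\nu\rho\le\nu^2+\rho^2/4$, Eq.~\eqref{eq:basic} yields
\[
\frac{\rho^2}4+\frac\lambda2\|\Pp Z\|_*\le\nu^2+2\lambda\wn Z.
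\]
If $\lambda\wn Z\le\nu^2$, then $\wn Z\le rd\lambda/\zeta^2$. Otherwise the right side is at most $3\lambda\wn Z$, so $Z\in\mathcal C$ and $\rho^2\le12\lambda\wn Z$. Lemma~\ref{lem:iso}, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:w} then give
\[
\frac{\zeta^2}{16d}\wn Z^2\le2r\rho^2\le24r\lambda\wn Z.
\]
In both cases $\wn Z\le384\,rd\lambda/\zeta^2$. The claim follows from $\frac1T\sum_t\|z_t\|\le\wn Z/\sqrt{rT}$, with $C_2=384C_1$.
\end{proof}

We return to deterministic rewards. Adaptive task selection removes the dependence on $\ell$, and it needs only
\begin{equation}\label{eq:p}
\bP(\ip\psi x\ne0)\ge p\quad\text{for all }x\ne0.
\end{equation}
By the Cauchy--Schwarz inequality, Assumption~\ref{as:feat} implies Eq.~\eqref{eq:p} with $p=\zeta^2\xi^2$.

\begin{theorem}\label{thm:adapt}
Let Assumption~\ref{as:rank} and Eq.~\eqref{eq:p} hold. Let $\delta\in(0,1)$ and $n_0=\lceil(2r+8\log(2r/\delta))/p\rceil$. With probability at least $1-\delta$, Algorithm~\ref{alg:adapt} outputs $\Xs$ after at most
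\[
\frac Cp\big(r(T+d)+T\log(1/\delta)\big)
\]
episodes and polynomially many arithmetic operations.
\end{theorem}
\begin{proof}
Suppose that the features collected so far do not determine a given subspace. Consider the vectors of that subspace that are orthogonal to all of them. By Eq.~\eqref{eq:p}, the next episode lowers the dimension of this set with conditional probability at least $p$. Call this a success. By comparison with a binomial variable and the Chernoff bound, $j$ successes take at most $\lceil(2j+8u)/p\rceil$ episodes, with probability at least $1-e^{-u}$.

Let $U^\star$ be the range of $\Xs$. Only true parameters are added to $U$, so $U\subseteq U^\star$ throughout. An update occurs only when $\ths_t\notin U$, so there are at most $r$ updates.

Fix $r$ tasks whose parameters span $U^\star$. With probability at least $1-\delta/2$, the $n_0$ test features of each of these tasks determine $U^\star$. For such a task, $\ths_t$ is the only vector of $U^\star$ that fits the test data. It is therefore either already in $U$ or added to it. Hence $U=U^\star$ after the first loop, and the second loop returns every $\ths_t$.

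Lines~\ref{ln:full} and~\ref{ln:short} need at most $rd+rT$ successes altogether. With probability at least $1-\delta/2$, they use at most $\lceil(2r(T+d)+8\log(2/\delta))/p\rceil$ episodes. Adding the $Tn_0$ test episodes gives the bound. All computations are rank tests and solutions of linear systems.
\end{proof}

\subsection{Lower Bounds}
Call a reward matrix \emph{admissible} if it has rank $r$, its columns have norm at most $\sqrt d$, and its rewards lie in $[0,1]$.

\begin{theorem}\label{thm:lower}
Let $1\le r\le\frac12\min(T,d)$ and $0<p\le\frac12$, and let $q\le T/(2r)$ be a positive integer. There is a linear MDP with $H=1$ in which every policy satisfies Assumption~\ref{as:feat} with $\zeta^2\xi^2=p/3$ and $\beta\le C/\sqrt p$, and for which the following hold.
\begin{enumerate}
\item Suppose that a method uses $K$ episodes per task, where
\[
K\le\frac1{2p}\max\{r,\ d/q,\ \log(T/2)\}.
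\]
Then for some admissible $\Xs$ with $\ell\le1/q$, it fails to output $\Xs$ with probability at least $\frac12$.
\item Suppose that a method selects tasks adaptively and uses at most $r(T+d)/(6p)$ episodes. Then for some admissible $\Xs$, it fails with probability at least $\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the feature depend only on the initial state. With probability $1-p$ it is $0$. Otherwise it is $(1,\varepsilon_2,\dots,\varepsilon_d)/\sqrt d$, and we call the episode informative. Then $\bE\psi\psi^\top=pI/d$. For unit $x$, the sum $V=\sum_{i=1}^d\varepsilon_ix_i$ has $\bE V^2=1$ and $\bE V^4\le3$, so $\bE|V|\ge1/\sqrt3$ by H\"older's inequality. In an informative episode, $\sqrt d\,|\ip\psi x|$ has the law of $|V|$. We may therefore take $\zeta=p/\sqrt3$ and $\xi=1/\sqrt p$, and then $\beta\le C/\sqrt p$.

Let $\vartheta_j=\frac{\sqrt d}2e_1+u_j$ for $j\in[r]$, where the $u_j$ are independent and uniform in the ball of radius $\frac12$. These vectors are almost surely linearly independent. They have norm at most $\sqrt d$ and give rewards in $[0,1]$. Assign each $\vartheta_j$ to $q$ tasks. Call the remaining $T-rq\ge T/2$ tasks free, and give free task $t$ the parameter $\sum_jc_{tj}\vartheta_j$ with $c_t\in[0,1/r]^r$. Under prior~A the $c_t$ are independent and uniform. Under prior~B they are zero.

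The resulting matrix is admissible. It equals $[\vartheta_1,\dots,\vartheta_r]W$, where $WW^\top\succeq qI$ and the columns of $W$ have norm at most $1$. Its leverage scores are the diagonal entries of $W^\top(WW^\top)^{-1}W$, so $\ell\le1/q$. It suffices to bound the failure probability under one of the two priors.

We use the following fact. If $u\in\bR^j$ has a density, then a measurable function of fewer than $j$ fixed affine functionals of $u$ equals $u$ with probability zero. Indeed, the functionals are constant along some direction. The set on which the function is correct meets each line in that direction at most once, so it is null by Fubini's theorem. We apply this fact after conditioning on the features, the method's randomness and the parameters other than $u$.

For part 1, one of three cases occurs.
\begin{itemize}
\item $Kp\le r/2$. Use prior~A. By Markov's inequality, a given free task $t$ has fewer than $r$ informative episodes with probability at least $\frac12$. Take $u=c_t$.
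\item $Kp\le d/(2q)$. Use prior~B. With probability at least $\frac12$, the $q$ tasks with parameter $\vartheta_1$ have fewer than $d$ informative episodes in total. Take $u=u_1$.
\item $2Kp\le\log(T/2)$. Use prior~A. Each free task has no informative episode with probability $(1-p)^K\ge e^{-2Kp}\ge2/T$. This happens for some free task $t$ with probability at least $1-e^{-1}$. Take $u=c_t$.
\end{itemize}

For part 2, use the priors with $q=1$. Under prior~A the vector of all $c_t$ has dimension at least $rT/2$. Under prior~B the vector of all $u_j$ has dimension $rd$. Let $u$ be the one of larger dimension $j$, so that $j\ge r(T+d)/3$. The features of successive episodes do not depend on the method's choices. With probability at least $\frac12$, fewer than $j$ of them are informative. The fact above then applies to each of the finitely many possible sequences of tasks, and a finite union of null sets is null.
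\end{proof}

\begin{remark}
For matrices with leverage at most $\ell=1/q$, part~1 shows that exact recovery requires $K=\Omega((r+d\ell+\log T)/(\zeta^2\xi^2))$. Eq.~\eqref{eq:K0} matches this when $r+d\ell\ge L^4$, including the dependence on $\zeta\xi$. Taking $p=\frac12$ shows that it is also tight for sub-Gaussian features with constant parameters. Part~2 matches Theorem~\ref{thm:adapt} at fixed confidence.
\end{remark}

\subsection{Regret Analysis}
Call the planner $\epsilon$-accurate if, for every reward function with values in $[0,1]$, it returns a policy whose expected total reward is within $\epsilon$ of the optimum. The analysis in \cite{guo} takes $\epsilon=0$.

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:rank} and~\ref{as:feat} hold, let the planner be $\epsilon$-accurate, and let $K\ge K_0$. With probability at least $1-4H(T+d)^{-10}$, Algorithm~\ref{alg:main} satisfies, for all $N$,
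\[
{\rm Reg}(N,T)\le NT\epsilon
\]
if the rewards are deterministic, and
\[
{\rm Reg}(N,T)\le NT\epsilon+2NTH\sqrt d\,\delta_K
\]
if each step follows the noise model of Theorem~\ref{thm:noise}.
\end{theorem}
\begin{proof}
Let $\Delta_t=\sum_h\|\hat\theta_{ht}-\ths_{ht}\|$, and let $\hat J_t$ be the expected total reward under $\hat R_{1t},\dots,\hat R_{Ht}$. Clipping does not increase the reward error and $\|\psi\|\le1$. Hence $|J_t(\Pi)-\hat J_t(\Pi)|\le\Delta_t$ for every $\Pi$, and
\[
J_t(\Pi)\le\hat J_t(\hat\Pi^\star(t))+\epsilon+\Delta_t\le J_t(\hat\Pi^\star(t))+\epsilon+2\Delta_t.
\]
Take a union bound over the $H$ steps. Theorem~\ref{thm:exact} gives $\Delta_t=0$ in the deterministic case, and Theorem~\ref{thm:noise} gives $\sum_t\Delta_t\le TH\sqrt d\,\delta_K$ in the noisy case. Summing over tasks and multiplying by $N$ proves both bounds.
\end{proof}

\begin{remark}
With deterministic rewards and the exact planner assumed in \cite{guo}, the regret is zero after finitely many episodes. Charging for the episodes of Stage~3 adds at most $HTK$, which does not grow with $N$. In the deterministic case the planner is called only on the true linear rewards, so it needs to be accurate only on those.
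\end{remark}

\section{Numerical Example}\label{sec:num}
We report no simulations, but one small instance can be computed by hand. Let $d=T=2$ and $r=H=1$, with one action and two states. The states have probabilities $\frac34,\frac14$ and features $e_1,e_2$. Let $\ths_1=\ths_2=(\frac12,\frac12)$. Assumption~\ref{as:feat} holds with $\zeta=\sqrt2/4$ and $\xi^2=2/3$.

The estimator $\widehat B$ of \cite{guo} is the top left singular vector of $\frac1K\sum_t\Psi_t^\top Y_te_t^\top$. As $K\to\infty$, both columns of this matrix converge almost surely to $(\frac38,\frac18)$. Hence ${\rm SD}(\widehat B,\Bs)\to1/\sqrt5\approx0.45$, and the distance from $\ths_t$ to the span of $\widehat B$ tends to $1/\sqrt{10}\approx0.32$. For $\delta_0=0.1$, Theorems~1 and~2 of \cite{guo} would bound these by $0.1$ and $0.16$.

Those theorems therefore need a further hypothesis, such as isotropy. The spectral method estimates the range of $\bE[\psi\psi^\top]\Bs$, which can differ from the range of $\Bs$. Bias from anisotropic features has been noted in multi-task regression \cite{zhang,cai}. On this instance, Eq.~\eqref{eq:nn} is exact once each task has visited both states.

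\section{Conclusion and Future Work}\label{sec:conc}
We showed that low-rank rewards can be recovered exactly and efficiently under the two moment conditions provided by the exploration policy. The number of episodes is optimal up to a constant with adaptive task selection, and without it when the features are sub-Gaussian or $r+d\ell\ge L^4$. In the remaining case our bounds differ by at most a factor of order $L$, and closing this gap is open. The noisy guarantee controls the average error over tasks, and a bound for each task would be useful. We have not changed the cost of Stages~1 and~2, which may dominate when there are few tasks.

\end{document}
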